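\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}

\title{Counting Wrong Votes: A Short Proof of the Excess Error Bound\\ for Non-Parametric Test-Time Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can adapt to a new domain by storing test samples next to its training samples and letting the nearest stored points vote. \citet{adanpc} support this method, AdaNPC, with a high-probability bound on its excess target error under covariate shift and posterior shift. Existing proofs of such bounds separate label noise from neighbor distances and control each with its own concentration inequality. We give a proof without this separation. A single chain of inequalities shows that the generating function of the number of wrong votes is at most that of a binomial variable, and Markov's inequality then yields the bound. The argument is elementary and self-contained. In the same sampling model, it covers both shifts and all source and target neighbor counts at once, including counts that depend on the query. A few more lines give the sharper noise term $k^{-1/2}$ at any fixed confidence level.
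\end{abstract}

\section{Introduction}

A model trained in one domain is often deployed in another. Test-time adaptation tries to limit the resulting loss of accuracy by using the target samples seen during deployment. AdaNPC \citep{adanpc} keeps a memory bank of $n_s$ source and $n_u$ target features in $\mathbb{R}^d$. It classifies a query by a $k$-nearest-neighbor (KNN) vote, with $k_s$ voters from the source and $k_u=k-k_s$ from the target. Its main guarantee says that, with high probability, the excess target error satisfies
\begin{equation}\label{eq:main}
\mathcal{E}_U(\hat f)\le \mathcal{O}\left(\frac1{k^{1/4}}+\frac{k_s}{k}\Big(\frac{k_s}{c_\mu n_s}\Big)^{1/d}+\frac{k_u}{k}\Big(\frac{k_u}{c_\mu^* n_u}\Big)^{1/d}+\frac{k_s}{k}C_{ada}\right)^{1+\beta}.
\end{equation}
Here $c_\mu,c_\mu^*$ measure how well the two domains cover the target, $C_{ada}$ bounds the posterior shift, and $\beta$ is the margin exponent. This is Proposition 3 of that paper. Its Proposition 2 is the case $k_u=0$ with $k$ of order $\log n_s$.

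The published proof splits the regression error into noise and bias. It applies Hoeffding's inequality to the labels and a Chernoff bound to the neighbor radius in each sample. Making this route complete takes two further steps. (1) \textbf{From one query to all queries:} the estimates hold for a fixed query but are used as if they were uniform. (2) \textbf{Small counts:} the radius estimates come with failure probabilities $e^{-k_s/4}$ and $e^{-k_u/4}$, which are not small if one sample supplies few voters.

We instead count the voters who disagree with the Bayes classifier. Given the features, the generating function of this count is bounded by a product that increases with each voter's distance. We may therefore replace the voters by the nearest points of $k$ disjoint blocks of the data. The factors become independent, and only their \emph{means} matter. Our contributions are as follows.

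1. We prove an exponential bound on the error at one query by one chain of inequalities, Eq.~\eqref{eq:chain}. There is no estimate of the KNN radius, no separate treatment of label noise, and no appeal to a concentration theorem.

2. We deduce \eqref{eq:main} in one paragraph, with explicit constants and for every $k$. The failure probability is at most $e^{-2\sqrt k}$, compared with $3e^{-2\sqrt k}$ in the original analysis.

3. We show that the simplification does not rely on the slack in $k^{-1/4}$: the same pointwise bound gives the classical fast rate.

\section{Related Work}

\textbf{Proofs through the neighbor radius.} \citet{cd} combine a Chernoff bound for the radius with Hoeffding's inequality for the labels. \citet{adanpc} use the same pair of estimates, and \citet{boost} carry that argument over to cache classifiers. A recent analysis of retrieval \citep{zhu} invokes the bound of Chaudhuri and Dasgupta. We borrow from \citet{cd} the use of Fubini's theorem and Markov's inequality to pass from one query to the risk.

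\textbf{Proofs through blocks.} The comparison of the $k$ nearest neighbors with the nearest points of $k$ blocks comes from \citet[Chapter 6]{gkkw}. The work closest to ours is \citet{km}, which applies it to pooled source and target samples under more general covariate shifts; see also \citet{fujikawa}. There the comparison is additive. The regression error is bounded by the label noise, the fluctuation of the block distances, and their mean, and the three terms are estimated separately. Our change is to make the comparison inside the generating function, so that only the mean is left to estimate. The closing steps of our pointwise bound, the AM--GM inequality and the choice of the exponential parameter, are those of \citet{hoeffding}.

\textbf{Fast rates.} \citet{at} turn pointwise exponential bounds into fast rates by summing over dyadic shells of the margin. Such rates for KNN are proved by \citet{cd}, \citet{gadat} and \citet{doring}, and for a two-sample rule under posterior drift by \citet{cw}. Our contribution is the proof; we claim no new rate.

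\section{Methods}

\textbf{Problem setting.} Features lie in $\mathbb{R}^d$ and labels in $\{0,1\}$. The source and target feature distributions are $\D_S,\D_U$, with supports $\X_S,\X_U$. The regression functions $\eta_S,\eta_U$ give the conditional probability of label $1$, and
\begin{equation}\label{eq:shift}
|\eta_S-\eta_U|\le C_{ada}\quad\text{on }\X_S .
\end{equation}
This includes both settings of \citet{adanpc}. Covariate shift is the case $C_{ada}=0$, and posterior shift, as defined in their Appendix B.3, is the case $\X_S=\X_U$.

\begin{definition}[Margin and excess error]
Let $f_U^*(x)=\I\{\eta_U(x)\ge 1/2\}$ and $Z(x)=|\eta_U(x)-1/2|$. Disagreeing with $f_U^*$ at $x$ raises the conditional error probability by $2Z(x)$, so the excess target error of a classifier $f$ is
\[
\mathcal{E}_U(f)=2\int Z(x)\,\I\{f(x)\ne f_U^*(x)\}\,d\D_U(x).
\]
\end{definition}

\textbf{Prediction from the memory bank.} The bank contains $n_s$ source pairs and $n_u$ target pairs, all written $(X_i,Y_i)$. Fix $1\le k\le n_s+n_u$. A \emph{split} is a pair of integers $0\le k_s\le n_s$, $0\le k_u\le n_u$ with $k_s+k_u=k$. The \emph{voters} at $x$ are the $k_s$ nearest source points and the $k_u$ nearest target points, with ties broken by index. As in the original analysis, votes have equal weight: $\hat f(x)=1$ exactly when at least $k/2$ voters have label $1$.

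The split is fixed unless we say otherwise. The \emph{pooled rule}, which takes the $k$ nearest points of the whole bank, uses a split that depends on the query and the data.

\section{Theoretical Analysis}

We state the assumptions, then the pointwise bound, then the bounds on the excess error. Complete proofs are in Appendix~\ref{app:proof}. Write $\mathcal{B}(x,r)$ for the closed ball, $\lambda$ for Lebesgue measure, and $\pi_d=\lambda[\mathcal{B}(0,1)]$.

\begin{assump}[Strong density]\label{a:density}
There are $\mu_-,c_\mu,c_\mu^*,r_\mu>0$ such that $\D_S$ and $\D_U$ have densities at least $\mu_-$ on their supports and, for $x\in\X_U$ and $0<r\le r_\mu$,
\[
\lambda[\X_S\cap\mathcal{B}(x,r)]\ge c_\mu\pi_dr^d,\qquad \lambda[\X_U\cap\mathcal{B}(x,r)]\ge c_\mu^*\pi_dr^d .
\]
\end{assump}

Put $a_s=c_\mu\mu_-\pi_d$ and $a_u=c_\mu^*\mu_-\pi_d$. We use only the immediate consequence
\begin{equation}\label{eq:mass}
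\D_S(\mathcal{B}(x,r))\ge a_sr^d,\qquad \D_U(\mathcal{B}(x,r))\ge a_ur^d\qquad(x\in\X_U,\ 0<r\le r_\mu).
\end{equation}

\begin{assump}[Smoothness]\label{a:smooth}
$|\eta_U(x)-\eta_U(x')|\le C\|x-x'\|$ for $x,x'\in\X_S\cup\X_U$.
\end{assump}

\begin{assump}[Low noise]\label{a:noise}
There are $\beta,C_\beta>0$ with $\D_U(Z<t)\le C_\beta t^\beta$ for all $t>0$.
\end{assump}

These are the three assumptions of \citet{adanpc}, without the upper bound on the densities. We also make their sampling model explicit.

\begin{assump}[Sampling]\label{a:sample}
The stored features are independent, with law $\D_S$ for source points and $\D_U$ for target points. Given all the features, the labels are independent, with mean $\eta_S(X_i)$ for source points and $\eta_U(X_i)$ for target points.
\end{assump}

For source points this is i.i.d.\ sampling. For target points, Appendix B.4 of \citet{adanpc} postulates the conditional mean of the pseudo-labels, and uses the rest when it applies the Hoeffding and Chernoff bounds. Section~\ref{sec:conclusion} shows that the assumption cannot simply be dropped.

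\subsection{Wrong majorities are exponentially rare}

Let $L=\max\{C,1/r_\mu\}$. The \emph{bias} of a split is
\begin{equation}\label{eq:b}
b=L\,\frac{k_s}{k}\Big(\frac{k_s}{a_sn_s}\Big)^{1/d}+L\,\frac{k_u}{k}\Big(\frac{k_u}{a_un_u}\Big)^{1/d}+\frac{k_s}{k}\,C_{ada},
\end{equation}
where a term whose count is zero is omitted.

\begin{prop}\label{p:point}
Under Assumptions \ref{a:density}, \ref{a:smooth} and \ref{a:sample}, every $x\in\X_U$ with $Z(x)>b$ satisfies
\[
P\big(\hat f(x)\ne f_U^*(x)\big)\le e^{-2k(Z(x)-b)^2}.
\]
\end{prop}

This is the usual bound for $k$ independent voters, each wrong with probability $1/2-Z(x)+b$. The randomness of the neighbors' positions costs nothing beyond $b$.

\subsection{One bound covers both shifts and all splits}

The next proposition is the main result.

\begin{prop}\label{p:main}
Under Assumptions \ref{a:density}--\ref{a:sample}, with probability at least $1-e^{-2\sqrt k}$,
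\begin{equation}\label{eq:explicit}
\mathcal{E}_U(\hat f)\le 2C_\beta\big(b+2k^{-1/4}\big)^{1+\beta}+e^{-4\sqrt k}.
\end{equation}
If the split is a measurable function of the query and the data, the same holds with $b$ the largest bias among the splits used.
\end{prop}

Three remarks relate this to the original statements.

1. Since $e^{-4\sqrt k}=\mathcal{O}(k^{-(1+\beta)/4})$, Eq.~\eqref{eq:explicit} gives \eqref{eq:main}, with a constant depending only on $C,r_\mu,\mu_-,d,\beta,C_\beta$. Setting $C_{ada}=0$ gives the covariate-shift version.

2. Taking $k_u=0$ and $k$ of order $\log n_s$ gives
\[
\mathcal{E}_U(\hat f)\le\mathcal{O}\left(\Big(\frac1{\log n_s}\Big)^{1/4}+\Big(\frac{\log n_s}{c_\mu n_s}\Big)^{1/d}+C_{ada}\right)^{1+\beta},
\]
which is Proposition 2 of \citet{adanpc} in both settings.

3. The counts may be arbitrarily unbalanced, and $k/n_s$ need not be small. The term $1/r_\mu$ in $L$ takes the place of the original side condition $2k/n_s<a_sr_\mu^d$.

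\subsection{The same pointwise bound gives the fast rate}

The following refinement is not needed for \eqref{eq:main}.

\begin{prop}\label{p:sharp}
Fix a split and $\delta\in(0,1)$, and put $\kappa=\Gamma(2+\beta)^{1/(1+\beta)}$. Under Assumptions \ref{a:density}--\ref{a:sample}, with probability at least $1-\delta$,
\[
\mathcal{E}_U(\hat f)\le 2C_\beta\left(b+\sqrt{\frac{\log(1/\delta)+\kappa}{2k}}\right)^{1+\beta}.
\]
\end{prop}

The term $k^{-1/4}$ in \eqref{eq:main} thus corresponds to the choice $\delta=e^{-2\sqrt k}$. For fixed $\delta$, taking $k_u=0$, $C_{ada}=0$ and $k$ of order $n_s^{2/(2+d)}$ gives the rate $n_s^{-(1+\beta)/(2+d)}$ of \citet{at}.

\section{Concluding Remarks}\label{sec:conclusion}

The excess error bounds of AdaNPC follow from one comparison of generating functions. The only geometric input is the mean distance from a query to the nearest point of a block.

\textbf{Discussion and Limitations.} Like the original analysis, ours idealizes the stored target labels. Assumptions \ref{a:density}--\ref{a:noise} alone do not imply \eqref{eq:main} when those labels are the classifier's own predictions. For example, let both feature distributions be uniform on $[0,1]$, with $\eta_S\equiv0$ and $\eta_U\equiv1$. Every pseudo-label is then $0$, and the excess error is $1$. Yet the right side of \eqref{eq:main} tends to $0$ when $k_s=1$, $k=\lceil\log n_s\rceil$ and $n_u=n_s\to\infty$. The source-only bounds are unaffected by this issue.

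We do not treat the Wasserstein bound in Proposition 1 of \citet{adanpc}. It is a separate statement about a general hypothesis, and the excess error bounds do not need it.

\appendix

\section{Proofs of the Theoretical Statements}\label{app:proof}

Sections \ref{app:point} and \ref{app:main} together are the whole proof of \eqref{eq:main}. Section \ref{app:sharp} proves the refinement.

\subsection{Counting wrong votes (Proof of Proposition \ref{p:point})}\label{app:point}

Fix $x$, and write $Z=Z(x)$ and $q=\frac12-Z+b$. Since $0<b<Z\le\frac12$, we have $0<q<\frac12$. For each stored point put
\[
\rho_i=\min\{\|X_i-x\|,r_\mu\},\qquad q_i=\tfrac12-Z+L\rho_i+C_{ada}\,\I\{i\text{ is a source point}\}.
\]
We have $|\eta_U(X_i)-\eta_U(x)|\le\min\{C\|X_i-x\|,1\}\le L\rho_i$. Together with \eqref{eq:shift}, this shows that, given the features, $Y_i\ne f_U^*(x)$ with probability at most $q_i$.

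\textbf{Blocks.} Using indices only, form $k_s$ disjoint blocks of $\lfloor n_s/k_s\rfloor$ source points and $k_u$ disjoint blocks of $\lfloor n_u/k_u\rfloor$ target points. A zero count gives no blocks. For $j=1,\dots,k$, let $R_j$ and $Q_j$ be the values of $\rho_i$ and $q_i$ at the point of block $j$ nearest to $x$.

Consider a source block, of size $m$. By \eqref{eq:mass}, $a_sR_j^d\le1$, and for $0<u<1$ the event $a_sR_j^d>u$ requires all $m$ points to miss the ball of radius $(u/a_s)^{1/d}<r_\mu$ about $x$, which has mass at least $u$. By Jensen's inequality,
\[
a_s(\E R_j)^d\le\E[a_sR_j^d]\le\int_0^1(1-u)^m\,du=\frac1{m+1}\le\frac{k_s}{n_s}.
\]
Likewise $a_u(\E R_j)^d\le k_u/n_u$ for a target block. By \eqref{eq:b}, it follows that $\frac1k\sum_j\E Q_j\le q$.

\textbf{The product.} Let $N$ be the number of voters with $Y_i\ne f_U^*(x)$. For $t\ge0$,
\begin{equation}\label{eq:chain}
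\E(1+t)^N\;\le\;\E\prod_{\text{voters }i}(1+tq_i)\;\le\;\E\prod_{j=1}^k(1+tQ_j)\;=\;\prod_{j=1}^k(1+t\,\E Q_j)\;\le\;(1+tq)^k .
\end{equation}
The first step conditions on the features, which determine the voters and make the labels independent. For the second, $q_i$ is nonnegative and nondecreasing in $\|X_i-x\|$ within each sample. The voters therefore minimize the product over all choices of $k_s$ source and $k_u$ target points, and the nearest points of the blocks are one such choice. The third step is the independence of the blocks, and the fourth is the AM--GM inequality.

If $\hat f(x)\ne f_U^*(x)$, then $N\ge k/2$. Choose $1+t=(1-q)/q>1$, so that $1+tq=2(1-q)$. Markov's inequality gives
\[
P(N\ge k/2)\le\frac{(1+tq)^k}{(1+t)^{k/2}}=\big(4q(1-q)\big)^{k/2}=\big(1-4(Z-b)^2\big)^{k/2}\le e^{-2k(Z-b)^2}.\tag*{$\square$}
\]

\subsection{From one query to the excess error (Proof of Proposition \ref{p:main})}\label{app:main}

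Call $x\in\X_U$ \emph{bad} if, for some split, the vote at $x$ differs from $f_U^*(x)$ although $Z(x)$ exceeds the bias of that split by at least $2k^{-1/4}$. There are at most $k+1\le(1+\sqrt k)^2\le e^{2\sqrt k}$ splits. By Proposition \ref{p:point}, each $x$ is bad with probability at most $e^{2\sqrt k}e^{-8\sqrt k}=e^{-6\sqrt k}$. By Fubini's theorem and Markov's inequality, the bad set has $\D_U$-measure at most $e^{-4\sqrt k}$ with probability at least $1-e^{-2\sqrt k}$. Every other $x\in\X_U$ with $\hat f(x)\ne f_U^*(x)$ has $Z(x)<\tau:=b+2k^{-1/4}$. Since $2Z\le1$, on that event Assumption \ref{a:noise} gives
\[
\mathcal{E}_U(\hat f)\le2\tau\,\D_U(Z<\tau)+e^{-4\sqrt k}\le2C_\beta\tau^{1+\beta}+e^{-4\sqrt k}.\tag*{$\square$}
\]

\subsection{An arbitrary confidence level (Proof of Proposition \ref{p:sharp})}\label{app:sharp}

Let $\ell=\log(1/\delta)$, let $\xi$ be an auxiliary exponential variable of mean one, and put
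\[
\tau=b+\sqrt{\ell/(2k)},\qquad T=b+\sqrt{(\ell+\xi)/(2k)}.
\]
Then $P(T>z)$ equals $1$ for $z<\tau$ and $\delta^{-1}e^{-2k(z-b)^2}$ for $z\ge\tau$. Apply Proposition \ref{p:point}, Fubini's theorem and Markov's inequality to the part of $\mathcal{E}_U(\hat f)$ coming from $\{Z\ge\tau\}$. With probability at least $1-\delta$,
\begin{align*}
\mathcal{E}_U(\hat f)&\le2\int_{Z<\tau}Z\,d\D_U+\frac2\delta\int_{Z\ge\tau}Z\,e^{-2k(Z-b)^2}\,d\D_U\\
&=2\,\E_\xi\int_{Z<T}Z\,d\D_U\;\le\;2C_\beta\,\E\,T^{1+\beta},
\end{align*}
where the last step is Assumption \ref{a:noise}. With $p=1+\beta$ we have $\|\xi\|_p=\kappa$, so the inequalities of Minkowski and Jensen give
\[
\|T\|_p\le b+\sqrt{\|\ell+\xi\|_p/(2k)}\le b+\sqrt{(\ell+\kappa)/(2k)}.\tag*{$\square$}
\]

\end{document}
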